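\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\VMCAP}{VMCAP}
\DeclareMathOperator{\med}{med}
\newcommand{\N}{\mathbb{Z}_{\geqslant 0}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\begin{document}

\title{Polynomial-size formulas for available space on layered multi-NUMA servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud scheduler needs to know how many more virtual machines of a given flavor fit on a partly occupied multi-NUMA server. Closed-form expressions for this number were recently derived for seven pairs of physical and virtual topologies and for two infinite families. We extend this to every fixed connected virtual topology and every physical topology built in a bounded number of layers from a bounded number of node kinds (bounded shrub-depth). For $n$ physical nodes the formula has polynomial size and is evaluated in $O(n)$ operations, whatever the capacities. The constants depend on the virtual topology and on the two bounds, and we do not estimate them. For complete bipartite servers we give the formula explicitly.

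Some restriction on the server is necessary. For every connected virtual topology with $k\geqslant3$ nodes there are servers on which any formula made of sums, differences, constant factors, minima, maxima and floors has written-out size $2^{\Omega(n/k)}$. For two-node machines we prove a bound of $2^{\Omega(\sqrt n)}$.
\end{abstract}

\section{Introduction}

A large server consists of several NUMA nodes, each with its own cores and memory, and only some pairs of nodes are joined by a direct link. A large virtual machine (VM) is likewise divided into virtual nodes. For its performance to be predictable, its virtual nodes must run on distinct physical nodes, and linked virtual nodes must run on linked physical nodes. We call the physical topology the \emph{host} and the virtual topology the \emph{guest}.

The number of further VMs of one flavor that a server can accept is used in capacity reports, in scheduling, and in the inner loop of cluster optimizers. It is the optimum of an integer linear program (ILP), but in these settings a formula is much more convenient than a solver. Gudkov, Ponomareva and Pospelov \cite{GPP} named this number $\VMCAP$. They derived formulas for seven host--guest pairs with four or eight physical nodes, for complete guests on complete hosts, and for the two-node guest on complete bipartite hosts. They asked whether formulas can be derived automatically for other pairs, and warned that such formulas might be very large.

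For each single pair, some formula exists by a theorem of Blair and Jeroslow \cite{BJ}. The remaining question is for which hosts it stays short as the number $n$ of physical nodes grows. In this article we prove the following.
\begin{itemize}
\item On complete bipartite hosts, which include the 4-node ring and the 8-node enhanced cube, one explicit formula covers every connected guest (Theorem \ref{thm:bip}).
\item Our main result concerns hosts with a bounded number of layers and node kinds, and with any number of parts in each layer. For every fixed connected guest there is a formula of size polynomial in $n$, which takes $O(n)$ operations when intermediate values are reused (Theorem \ref{thm:main}). These hosts include all those of \cite{GPP}. The result also holds for VMs with fixed unequal demands on their nodes.
\item No connected guest with at least two nodes has polynomial-size formulas on all hosts (Theorems \ref{thm:lower} and \ref{thm:k2}). For guests with at least three nodes, the condition of the main result is exact once first-order rewiring of the host is allowed (Corollary \ref{cor:exact}).
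\end{itemize}
The first formula can be used as it stands. The main result is a statement about growth in $n$, and we do not claim that its constants are practical.

\section{Formal definition}\label{sec:formal}

The host is a graph $G$ with $n$ nodes and capacities $b\in\N^{V(G)}$. The guest is a connected graph $g$ with $k\geqslant2$ nodes. A \emph{placement} is the node set of a subgraph of $G$, not necessarily induced, that is isomorphic to $g$. Let $P$ be the set of placements.

\begin{definition}[\cite{GPP}]
$\VMCAP(G,g,b)$ is the maximum of $\sum_{p}x_p$ over all $x\in\N^P$ such that $\sum_{p\ni i}x_p\leqslant b_i$ for every node $i$.
\end{definition}

\begin{definition}
A \emph{formula} is built from variables and rational constants by the binary operations $+$, $-$, $\min$, $\max$, multiplication by a rational constant, and $\fl{\cdot}$. Its \emph{size} is the number of operations when it is written out without abbreviations. A formula \emph{for} $(G,g)$ is one that equals $\VMCAP(G,g,b)$ for all $b\in\N^{V(G)}$.
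\end{definition}

The final expressions of \cite{GPP} are of this kind, since sorting and clamping can be written with $\min$ and $\max$.

\begin{definition}
A host is \emph{$(h,\ell)$-layered} if it has the following description. Its nodes are the leaves of a rooted tree of height at most $h$. Each node has one of $\ell$ labels. Each inner vertex $w$ of the tree has a symmetric relation $\rho_w$ on the labels. Two distinct nodes with lowest common ancestor $w$ are linked if and only if their labels are related by $\rho_w$.
\end{definition}

One may think of the inner vertices as sockets, boards and chassis. Their numbers of children are unrestricted, and sibling subtrees need not be alike. For example, $K_n$ is $(1,1)$-layered, complete bipartite hosts are $(1,2)$-layered, and every 8-node host is $(1,8)$-layered. Disjoint unions of cliques and complete multipartite hosts are $(2,1)$-layered. Any number of 8-node boards, with all links between the gateway nodes of different boards, form a $(2,8)$-layered host, provided the gateways occupy the same positions on every board. Induced subgraphs of $(h,\ell)$-layered hosts are $(h,\ell)$-layered.

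These descriptions are the tree-models of \cite{shrub}, except that there $\rho_w$ depends only on the depth of $w$. The difference affects only the number of labels, since a label can record the relations of all ancestors of its node. Thus a class of graphs has \emph{bounded shrub-depth} exactly when all its members are $(h,\ell)$-layered for some common $h$ and $\ell$.

Table \ref{tab} lists the cases, which the next four sections treat in turn.

\begin{table}[ht]
\centering
\caption{Cases considered. The guest is always connected.}\label{tab}
\begin{tabular}{llll}
\hline
Host & Guest & Result & Section\\ \hline
complete bipartite & any & explicit formula with $O(k^2)$ terms & \ref{sec:bip}\\
$(h,\ell)$-layered, $h$ and $\ell$ fixed & any fixed & size $n^{O(1)}$, $O(n)$ operations & \ref{sec:layered}\\
worst case & any with $k\geqslant3$ & size $2^{\Omega(n/k)}$ & \ref{sec:lower}\\
worst case & $K_2$ & size $2^{\Omega(\sqrt n)}$ & \ref{sec:k2}\\ \hline
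\end{tabular}
\end{table}

\section{$\VMCAP(K_{n_1,n_2},g,b)$}\label{sec:bip}

A guest that is not bipartite has no placement here. Otherwise let $p\leqslant q$ be the sizes of its two classes, and put $\delta=q-p$. Since $g$ is connected, the placements are exactly the sets with $p$ nodes on one side of the host and $q$ on the other.

Let $L_r$ be the total capacity of the left side without its $r$ largest capacities, so that $L_r=0$ for $r\geqslant n_1$. Define $R_r$ in the same way for the right side. We need a form of the Gale--Ryser condition \cite{Gale}.

\begin{lemma}\label{lem:gale}
Requests for $p_1,\dots,p_t$ distinct left nodes can be served simultaneously if and only if $\sum_j\max(p_j-r,0)\leqslant L_r$ for all $r\geqslant0$.
\end{lemma}
\begin{proof}
Join a source to request $j$ with capacity $p_j$, each request to each left node with capacity $1$, and node $i$ to a sink with capacity $b_i$. The cheapest cut with exactly $r$ nodes on the sink side has capacity $L_r+\sum_j\min(p_j,r)$. An integral flow of value $\sum_jp_j$ therefore exists if and only if the inequalities hold for $r\leqslant n_1$. The inequality for $r=n_1$ implies the later ones.
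\end{proof}

Put
\[
\gamma=\min_{0\leqslant r<p}\fl{\frac{\min(L_r,R_r)}{p-r}}.
\]
If $\delta>0$, also put, for $0\leqslant r,s<p$,
\begin{gather*}
\alpha=\min_{p\leqslant j<q}\fl{\frac{L_j}{q-j}},\qquad
\beta=\min_{p\leqslant j<q}\fl{\frac{R_j}{q-j}},\qquad
\tau_{rs}=\fl{\frac{L_r+R_s}{k-r-s}},\\
X_r(t)=\fl{\frac{L_r-(p-r)t}{\delta}},\qquad
Y_s(t)=\fl{\frac{R_s-(p-s)t}{\delta}}.
\end{gather*}

\begin{theorem}\label{thm:bip}
Let $g$ be connected and bipartite. If $\delta=0$, then $\VMCAP(K_{n_1,n_2},g,b)=\gamma$. If $\delta>0$, then it equals
\begin{equation}\label{eq:bip}
\min_{0\leqslant r,s<p}\min\left(\gamma,\ \alpha+\beta,\ \fl{\frac{L_r+\delta\beta}{q-r}},\ \fl{\frac{R_s+\delta\alpha}{q-s}},\ \tau_{rs},\ X_r(\tau_{rs})+Y_s(\tau_{rs})\right).
\end{equation}
\end{theorem}
\begin{proof}
For $\delta=0$, apply Lemma \ref{lem:gale} to each side.

Let $\delta>0$, and consider $t=x+y$ VMs, of which $x$ have their larger class on the left and $y$ on the right. By Lemma \ref{lem:gale} they fit if and only if $x\leqslant\min(\alpha,\min_rX_r(t))$ and $y\leqslant\min(\beta,\min_sY_s(t))$. So $t$ VMs fit if and only if both bounds are nonnegative and their sum is at least $t$.

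Nonnegativity means $t\leqslant\gamma$. The condition on the sum means that, for all $r$ and $s$,
\[
t\leqslant\alpha+\beta,\qquad t\leqslant X_r(t)+\beta,\qquad t\leqslant\alpha+Y_s(t),\qquad t\leqslant X_r(t)+Y_s(t).
\]
Solving the first three for $t$ gives the second, third and fourth terms of \eqref{eq:bip}.

Without its floors, the last inequality is equivalent to $t\leqslant\tau_{rs}$. Hence it fails for $t>\tau_{rs}$. The two floors lose less than $2$, so at $t=\tau_{rs}$ its right side is at least $\tau_{rs}-1$. The right side is nonincreasing in $t$, so the inequality holds for all $t\leqslant\tau_{rs}-1$. Its largest solution is therefore the smaller of the last two terms of \eqref{eq:bip}.
\end{proof}

The case $\delta=0$ contains the formulas of \cite{GPP} for the ring $K_{2,2}$ and the enhanced cube $K_{4,4}$. The smallest new case is the three-node path, for which \eqref{eq:bip} becomes
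\[
\min\left(L_0,\ R_0,\ L_1+R_1,\ \fl{\frac{L_0+R_1}2},\ \fl{\frac{R_0+L_1}2},\ \fl{\frac{L_0+R_0}3}\right).
\]

\section{$\VMCAP(G,g,b)$ for layered $G$}\label{sec:layered}

In the previous section a whole side of the host was summarized by a few numbers $L_r$. We now show that any part of a layered host can be summarized by a bounded list of integers, and that the lists of two sibling parts are combined by fixed formulas. Throughout the section $g$, $h$ and $\ell$ are fixed. We use three published results.

\begin{itemize}
\item[(A)] (Maclagan \cite{Mac}.) In every infinite sequence of upward closed subsets of $\N^d$, some term is contained in another term.
\item[(B)] (Cslovjecsek et al.\ \cite{CKLPP}; see also \cite[Theorem 7]{ER}.) Let $S\subseteq\Z^d$ be the set of nonnegative integer combinations of finitely many integer vectors. There is an integer $M\geqslant1$ such that, on each residue class modulo $M\Z^d$, the set $S$ coincides with a rational polyhedron that depends on the class.
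\item[(C)] (Blair and Jeroslow \cite{BJ}.) Fix the integer matrix and objective of an ILP that has a finite optimum for some right-hand side. There is a formula in the right-hand side that equals the optimum whenever the right-hand side is integral and the program is feasible.
\end{itemize}

\subsection{Profiles and joins}

A \emph{type} is a pair $(U,f)$, where $U\subseteq V(g)$ is nonempty and $f$ assigns a label to each element of $U$. Let $\Phi$ be the finite set of types. A \emph{fragment} of type $(U,f)$ in $W\subseteq V(G)$ is an injective map $U\to W$ that sends each $u$ to a node with label $f(u)$ and sends the edges of $g[U]$ to links.

The \emph{profile} $D(W)\subseteq\N^\Phi$ consists of the vectors $t$ for which $W$ can hold $t_\varphi$ fragments of every type $\varphi$ at once, with node $i$ used at most $b_i$ times. It is finite, contains $0$, and is downward closed in $\N^\Phi$. If $\nu^*$ is the indicator vector of the types with $U=V(g)$, then
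\begin{equation}\label{eq:root}
\VMCAP(G,g,b)=\max\{\nu^*\cdot t:\ t\in D(V(G))\}.
\end{equation}

Fix a symmetric relation $\rho$ on the labels. A \emph{pattern} is a type $(U,f)$ together with a partition of $U$ into nonempty \emph{pieces}, such that $f(u)$ and $f(v)$ are related whenever an edge $uv$ joins different pieces. Each piece has a type of its own, obtained by restricting $f$. Let $\Pi$ be the set of patterns.

A \emph{load} $z$ assigns a nonnegative integer $z(\pi,X)$ to each piece $X$ of each pattern $\pi$. Put $|z|_\pi=\sum_Xz(\pi,X)$. The load \emph{fits} a set $D\subseteq\N^\Phi$ if the vector that counts its pieces by type belongs to $D$.

For finite sets $D_1,\dots,D_s\subseteq\N^\Phi$, consider the vectors $x\in\N^\Pi$ and loads $z_1,\dots,z_s$ satisfying
\begin{align}
&\textstyle\sum_cz_c(\pi,X)=x_\pi&&\text{for every piece $X$ of every $\pi$},\label{eq:j1}\\
&|z_c|_\pi\leqslant x_\pi&&\text{for all $c$ and $\pi$},\label{eq:j2}\\
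&z_c\text{ fits }D_c&&\text{for all $c$}.\label{eq:j3}
\end{align}
Each such $x$ gives a vector in $\N^\Phi$ by counting its patterns by type. The set of these vectors is the \emph{join} $J_\rho(D_1,\dots,D_s)$.

\begin{lemma}\label{lem:join}
Let $W_1,\dots,W_s$ be disjoint node sets, and suppose that nodes in different sets are linked exactly when their labels are related by $\rho$. Then $D(\bigcup_cW_c)=J_\rho(D(W_1),\dots,D(W_s))$.
\end{lemma}
\begin{proof}
The sets $W_c$ cut a fragment into a pattern with at most one piece in each set. Counting patterns and pieces gives \eqref{eq:j1}--\eqref{eq:j3}.

Conversely, take a solution. For each $\pi$, form a bipartite multigraph with $z_c(\pi,X)$ edges between piece $X$ and index $c$. Pieces have degree $x_\pi$, and indices have degree at most $x_\pi$. By K\H{o}nig's edge-coloring theorem the edges split into $x_\pi$ matchings, and each matching covers all pieces. By \eqref{eq:j3}, all pieces sent to $c$, over all patterns, can be realized together as fragments in $W_c$. The fragments of one matching lie in different sets and have the required links between them, so they unite into a fragment of the type of $\pi$.
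\end{proof}

\subsection{Merging the parts of a layer}

Write $D+D'=\{t+t':t\in D,\ t'\in D'\}$. A load fits $D+D'$ if and only if it is the sum of a load fitting $D$ and a load fitting $D'$.

Call a family of sets \emph{finitely generated} if there is a finite collection $\mathcal A$ of nonempty finite subsets of $\N^\Phi$, called \emph{atoms}, such that every member of the family is a sum of atoms. Repetitions are allowed, and the empty sum is $\{0\}$. Our aim is to show that the profiles of layered hosts form such a family. The first lemma is the known finiteness of atomic fibers \cite{Mac}.

\begin{lemma}\label{lem:fiber}
Let $A$ be an integer matrix such that $Av=0$ and $v\geqslant0$ imply $v=0$. Let $C$ be a nonnegative integer matrix with rows indexed by $\Phi$, and put $F_\beta=\{v\in\N^d:Av=\beta\}$. Then the nonempty sets $CF_\beta$ form a finitely generated family.
\end{lemma}
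\begin{proof}
Each $F_\beta$ is finite. Call $\beta\neq0$ indecomposable if $F_\beta$ is nonempty and is not of the form $F_{\beta'}+F_{\beta''}$ with $\beta',\beta''\ne0$.

Suppose there are infinitely many indecomposable vectors. By (A), applied to the sets $F_\beta+\N^d$, two of them, $\beta\neq\beta'$, are such that every element of $F_\beta$ dominates an element of $F_{\beta'}$. Then $F_\beta=F_{\beta'}+F_{\beta-\beta'}$, a contradiction.

The largest coordinate sum in $F_\beta$ is additive under decomposition and positive for $\beta\ne0$. So repeated decomposition terminates, and the sets $CF_\beta$ with $\beta$ indecomposable serve as atoms.
\end{proof}

Lemma \ref{lem:fiber} does not apply to a join directly, because the system \eqref{eq:j1}--\eqref{eq:j3} grows with $s$. The next lemma is the key step. It merges two parts, which forbids any VM to put a piece on each of them, and shows that nothing is lost if the two parts are chosen well.

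\begin{lemma}\label{lem:merge}
For every nonempty finite collection $\mathcal A$ of atoms and every $\rho$ there is a number $s_0$ with the following property. If $s>s_0$ and $D_1,\dots,D_s$ are sums of atoms, then some two of them can be replaced by their sum without changing $J_\rho(D_1,\dots,D_s)$.
\end{lemma}
\begin{proof}
Only finitely many loads fit an atom. Let $B$ be the sum of all entries of all these loads, and put
\[
\theta=\max(B+2,\,4|\mathcal A|),\qquad \mu=k|\Pi|\theta+4|\mathcal A|,\qquad s_0=\mu|\mathcal A|+1.
\]
Write each $D_c$ as a sum with $n_{c,a}$ copies of atom $a$. For every $a$, \emph{mark} $\mu$ indices $c$ with the largest $n_{c,a}$. At least two indices remain unmarked for all atoms. Call them $1$ and $2$. We merge $D_1$ and $D_2$.

A solution of the merged system gives a solution of the original one: split the load that fits $D_1+D_2$. Conversely, let $x,z_1,\dots,z_s$ solve the original system. It suffices to change the loads so that \eqref{eq:j1}--\eqref{eq:j3} still hold and, in addition,
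\begin{equation}\label{eq:goal}
|z_1|_\pi+|z_2|_\pi\leqslant x_\pi\quad\text{for all }\pi.
\end{equation}

\textbf{Step 1: helpers.} Call $c$ \emph{light} if $|z_c|_\pi\leqslant x_\pi/\theta$ for all $\pi$. Since $\sum_c|z_c|_\pi\leqslant kx_\pi$, at most $k|\Pi|\theta$ indices are not light. So every atom has at least $4|\mathcal A|$ light indices marked for it. Choose four of them for each atom, with all $4|\mathcal A|$ chosen indices distinct. These are the \emph{helpers} of that atom.

\textbf{Step 2: halves.} Split every $z_c$ into loads that fit the individual atom copies in $D_c$. For $c\in\{1,2\}$ and each atom $a$, divide the copies of $a$ in $D_c$ into two halves. Do this so that, for each possible load, the numbers of copies carrying it in the two halves differ by at most one. By \eqref{eq:j2}, the total load $y$ of any half satisfies
\begin{equation}\label{eq:half}
|y|_\pi\leqslant x_\pi\quad\text{and}\quad|y|_\pi\leqslant(x_\pi+B)/2\qquad\text{for all }\pi.
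\end{equation}

\textbf{Step 3: exchange.} Each atom $a$ has four halves and four helpers. Pair them up. A helper is marked for $a$, so it has at least as many copies of $a$ as its half does. Exchange the loads of the copies in the half with the loads of equally many copies of $a$ in the helper. This preserves \eqref{eq:j1} and \eqref{eq:j3}.

We check \eqref{eq:j2} for a helper. Its new load is at most its old load plus the load of one half. If $x_\pi<\theta$, the old load has no pieces of $\pi$, and the first bound in \eqref{eq:half} suffices. If $x_\pi\geqslant\theta$, then $x_\pi(1-2/\theta)\geqslant\theta-2\geqslant B$, and so
\[
\frac{x_\pi}\theta+\frac{x_\pi+B}2\leqslant x_\pi .
\]
Finally, the new loads $z_1$ and $z_2$ consist entirely of parts of the old loads of the helpers. Together they contain at most $4|\mathcal A|x_\pi/\theta\leqslant x_\pi$ pieces of $\pi$. This proves \eqref{eq:goal}, and with it \eqref{eq:j2} for $c=1,2$. The other loads are unchanged.
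\end{proof}

Let $\mathcal D_j$ be the family of profiles $D(V(G))$, taken over all labeled $(j,\ell)$-layered hosts $G$ of all sizes and over all capacity vectors.

\begin{lemma}\label{lem:fg}
Each family $\mathcal D_j$ is finitely generated.
\end{lemma}
\begin{proof}
We use induction on $j$. A single node $i$ holds only fragments with $U=\{u\}$ and with the label of $i$. Their numbers $t_u$ are restricted only by
\begin{equation}\label{eq:leaf}
\textstyle\sum_{u\in V(g)}t_u\leqslant b_i .
\end{equation}
Add a slack variable and apply Lemma \ref{lem:fiber} once for each label. This settles $j=0$.

Let $\mathcal A$ generate $\mathcal D_{j-1}$. By Lemma \ref{lem:join} and repeated use of Lemma \ref{lem:merge}, every member of $\mathcal D_j$ is a join $J_\rho(D_1,\dots,D_s)$ of sums of atoms with $s\leqslant s_0$. Let $D_c$ have $n_{c,a}$ copies of $a$. For $t\in a$, introduce a nonnegative integer variable $v_{c,a,t}$. Condition \eqref{eq:j3} says that these variables can be chosen so that $\sum_{t\in a}v_{c,a,t}=n_{c,a}$ and the pieces of $z_c$, counted by type, give the vector $\sum_a\sum_{t\in a}v_{c,a,t}\,t$.

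After adding slack variables to \eqref{eq:j2}, we have a system of equations whose matrix depends only on $\mathcal A$, $\rho$ and $s$. The numbers $n_{c,a}$ occur only on the right-hand side. When they all vanish, a nonnegative solution has $v=0$, hence $z=0$, $x=0$ and zero slacks. So Lemma \ref{lem:fiber} applies. There are finitely many pairs $(\rho,s)$, and we take the union of their collections of atoms.
\end{proof}

\subsection{From profiles to formulas}

For a profile $D$, let $D^\downarrow=D-\N^\Phi\subseteq\Z^\Phi$. Allowing negative coordinates ensures that this set meets every residue class. Given a modulus $M$, a residue vector $r\in\{0,\dots,M-1\}^\Phi$ and $\nu\in\N^\Phi$, define the integer
\[
\sigma_{r,\nu}(D)=\max\{\nu\cdot t:\ t\in D^\downarrow,\ t\equiv r \pmod M\}.
\]

\begin{lemma}\label{lem:sig}
There are a modulus $M$ and a finite set $N\subseteq\N^\Phi$ containing $\nu^*$ such that, for all $D\in\mathcal D_h$, all $r$ and all $t\equiv r\pmod M$,
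\[
t\in D^\downarrow\iff\nu\cdot t\leqslant\sigma_{r,\nu}(D)\ \text{ for all }\nu\in N.
\]
\end{lemma}
\begin{proof}
Let $\mathcal A$ generate $\mathcal D_h$. Let $S\subseteq\Z^{\mathcal A}\times\Z^\Phi$ consist of the nonnegative integer combinations of the vectors $(e_a,t)$ with $t\in a\in\mathcal A$ and $(0,-e_\varphi)$ with $\varphi\in\Phi$. Here $e$ denotes a unit vector. If $D$ is the sum of $m_a$ copies of each atom $a$, then $D^\downarrow=\{t:(m,t)\in S\}$.

Apply (B) to $S$, and describe each of the finitely many resulting polyhedra by inequalities with integer coefficients. Let $N'$ be the finite set of the $t$-parts of their left sides. For fixed $D$ and $r$, the set $D^\downarrow$ is then described within the class $r$ by inequalities $\nu\cdot t\leqslant\mathrm{const}$ with $\nu\in N'$. This part of $D^\downarrow$ is nonempty and closed under subtracting $Me_\varphi$, so every $\nu$ that occurs is nonnegative.

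Let $N$ consist of $\nu^*$ and the nonnegative members of $N'$. Lowering each constant to $\sigma_{r,\nu}(D)$ and adding the valid inequalities for the other members of $N$ does not change the set described.
\end{proof}

The list of all $\sigma_{r,\nu}(D(W))$ with $\nu\in N$ is the \emph{signature} of $W$. Its length depends only on $g$, $h$ and $\ell$.

\begin{lemma}\label{lem:block}
For each label, fixed formulas give the signature of a node $i$ with that label from $b_i$. For each $\rho$, fixed formulas give the signature of $W_1\cup W_2$ from those of $W_1$ and $W_2$, whenever $W_1,W_2$ are nonempty node sets of an $(h,\ell)$-layered host that satisfy the hypothesis of Lemma \ref{lem:join}.
\end{lemma}
\begin{proof}
A congruence $t\equiv r$ is written as $t=r+Mt'$ with $t'$ integral. By \eqref{eq:leaf}, each entry of the signature of a node is then the optimum of a fixed ILP with $b_i$ on the right-hand side, and (C) applies.

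For the second claim, put $D_j=D(W_j)$ and $D=D(W_1\cup W_2)$. A fragment in the union is described by a pattern with one or two pieces and an assignment of these pieces to distinct sides. Let $x$ count these finitely many assigned patterns. Let $C_0x$ count them by type, and let $C_jx$ count their pieces on side $j$ by type. Then
\[
D=\{C_0x:\ x\geqslant0\text{ integral},\ C_1x\in D_1,\ C_2x\in D_2\}.
\]
Fix $r$ and $\nu$, and put $K=M\|\nu\|_\infty$. For residue vectors $r_1,r_2$, consider the following ILP in $t,t_1,t_2\in\Z^\Phi$ and nonnegative integer vectors $x,y_1,y_2$:
\begin{equation}\label{eq:block}
\begin{aligned}
\text{maximize}\quad&\nu\cdot t-K\,\mathbf 1\cdot(y_1+y_2)\\
\text{s.t.}\quad&t\leqslant C_0x,\quad t\equiv r\pmod M,\\
&C_jx\leqslant t_j+y_j,\quad t_j\equiv r_j\pmod M&&(j=1,2),\\
&\nu'\cdot t_j\leqslant\sigma_{r_j,\nu'}(D_j)&&(j=1,2;\ \nu'\in N).
\end{aligned}
\end{equation}
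It is feasible: take $x=0$, any $t\leqslant0$ and $t_j\in D_j^\downarrow$ in the required classes, and large $y_j$. We claim that the largest of its optima over $r_1,r_2$ equals $\sigma_{r,\nu}(D)$.

If $t$ attains $\sigma_{r,\nu}(D)$, choose $x$ with $t\leqslant C_0x$ and $C_jx\in D_j$. Then $t_j=C_jx$ and $y_j=0$ give a solution of that value for suitable $r_1,r_2$.

Conversely, take any solution and put $E=\mathbf 1\cdot(y_1+y_2)$. By Lemma \ref{lem:sig}, $t_j\leqslant\hat t_j$ for some $\hat t_j\in D_j$. While some coordinate of $C_jx$ exceeds that of $\hat t_j$, delete from $x$ an assigned pattern that contributes to it. One exists because $\hat t_j\geqslant0$. If the deleted pattern has type $\varphi$, also subtract $Me_\varphi$ from $t$. This keeps $t\leqslant C_0x$ and $t\equiv r$, and lowers $\nu\cdot t$ by at most $K$. After at most $E$ deletions we have $0\leqslant C_jx\leqslant\hat t_j$ for both $j$. Hence $C_jx\in D_j$ and $t\in D^\downarrow$. So the value of the original solution is at most $\sigma_{r,\nu}(D)$, which proves the claim.

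In particular, each program \eqref{eq:block} has a finite optimum. Its matrix and objective are fixed, and the signatures occur only on the right-hand side. Apply (C) and take the maximum over $r_1,r_2$.
\end{proof}

\begin{theorem}\label{thm:main}
For every connected guest $g$ and all $h,\ell$ there is a constant $\kappa$ such that every $(h,\ell)$-layered host $G$ with $n\geqslant2$ nodes has a formula for $(G,g)$ of size at most $n^\kappa$. When intermediate values are stored, the formula is evaluated in at most $\kappa n$ operations, and is updated after a change of one capacity in at most $\kappa\log_2n$ operations.
\end{theorem}
\begin{proof}
Compute the signatures of the leaves. At each inner vertex $w$ of the tree, unite the node sets below its children two at a time, along a balanced binary tree. Every such union satisfies the hypothesis of Lemma \ref{lem:block} with $\rho=\rho_w$. At the root, \eqref{eq:root} gives
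\[
\VMCAP(G,g,b)=\max_r\sigma_{r,\nu^*}(D(V(G))).
\]

There are $n-1$ unions, each taking a bounded number of operations. A node takes part in at most $h\lceil\log_2n\rceil$ of them. This gives both operation counts.

Let $\Gamma$ bound the sizes of the finitely many formulas of Lemma \ref{lem:block} and of the final maximum. Each has at most $\Gamma+1$ occurrences of variables. Substituting them into one another gives size at most $(\Gamma+1)^{h\lceil\log_2n\rceil+2}$, which is polynomial in $n$.
\end{proof}

The formulas of Lemma \ref{lem:block} depend only on $g$, $h$ and $\ell$. Once they are known, the formula for any particular host is assembled mechanically from its tree.

The capacities entered the proof only through \eqref{eq:leaf}. Suppose that each guest node $u$ instead demands a fixed nonzero vector $q_u$ of nonnegative integer amounts of several resources, and that $b_i$ is the vector of free resources of node $i$. Replacing \eqref{eq:leaf} by $\sum_ut_uq_u\leqslant b_i$ leaves every step valid. So Theorem \ref{thm:main} also holds for such asymmetric VMs, with $\kappa$ depending on the demands as well.

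\section{$\VMCAP(G,g,b)$ for unrestricted $G$}\label{sec:lower}

For large capacities the floors in a formula become negligible, and what remains computes the fractional optimum. Along a line, a short formula without floors has few linear pieces. We construct hosts whose fractional optimum has many.

Write $y(p)=\sum_{i\in p}y_i$, and let
\[
Q=\{y\in\mathbb R_{\geqslant0}^{V(G)}:\ y(p)\geqslant1\text{ for all }p\in P\}.
\]
Choose a set $P_0$ of placements that covers all nodes, and a set $V_0$ of nodes. Let $F$ be the face of $Q$ on which $y(p)=1$ for $p\in P_0$ and $y_i=0$ for $i\in V_0$. Note that $F\subseteq[0,1]^{V(G)}$.

\begin{lemma}\label{lem:face}
Suppose that $F$ is nonempty and that, for some vectors $a,a'$ and some $m\geqslant1$, the function $\psi(\lambda)=\min_{y\in F}(a+\lambda a')\cdot y$ has at least $2^m$ linear pieces on $[-1,1]$. Then every formula for $(G,g)$ has size at least $2^{m/6-1}$.
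\end{lemma}
\begin{proof}
By linear programming duality, the fractional optimum for $b\geqslant0$ is $f(b)=\min_{y\in Q}b\cdot y$. Rounding a fractional solution down shows that $0\leqslant f(b)-\VMCAP(G,g,b)\leqslant|P|$ for integral $b$.

Let $E$ be a formula for $(G,g)$ of size $s$. Obtain $E^\circ$ from it by deleting the floors and replacing the constant leaves by $0$. By induction on the formula, $E-E^\circ$ is bounded. So $E^\circ-f$ is bounded on $\N^{V(G)}$. Both functions are continuous and positively homogeneous, hence $E^\circ=f$ on the nonnegative orthant.

Let $w$ be the sum of the indicator vectors of $V_0$ and of all $p\in P_0$. Its entries are positive, and $w\cdot y\geqslant|P_0|$ on $Q$, with equality exactly on $F$. The polyhedron $Q$ has finitely many vertices. So for a large constant $T$ and all $\lambda\in[-1,1]$, the vector $b(\lambda)=Tw+a+\lambda a'$ is positive and its minimum over $Q$ is attained on $F$. Thus
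\[
E^\circ(b(\lambda))=T|P_0|+\psi(\lambda).
\]
Lemma \ref{lem:pieces} in the Appendix now gives $(2s)^6\geqslant2^m$.
\end{proof}

Next we realize systems of equations as such faces. The difficulty is that gluing copies of $g$ together creates unintended placements.

A \emph{limb} of $g$ is a nonempty set $X$ of nodes for which there is a node $c\notin X$ such that all edges leaving $X$ end in $c$. The complement of a single node is a limb. Fix a smallest limb $X$, its node $c$, and a node $u\in X$. Minimality has the following consequence.
\begin{itemize}
\item[($*$)] In any graph, let $Y$ be a set of fewer than $|X|$ nodes such that all edges leaving $Y$ end in one node. Then no copy of $g$ meets $Y$.
\end{itemize}
Indeed, a copy meeting $Y$ is too large to lie inside $Y$. Being connected, it contains that one node, and its part in $Y$ would be a smaller limb.

Consider a system of equations, each saying that a sum of at most $k$ variables equals $1$. A variable may be repeated in an equation. We build a host as follows.
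\begin{itemize}
\item For each equation take a separate copy of $g$, called a \emph{module}. Assign the occurrences of variables in the equation to distinct nodes of the module.
\item List the occurrences of each variable, and join consecutive ones $i,i'$ by a \emph{connector}. This is a new copy of $g$, together with a second copy $X'$ of $X$ attached to $c$ in the same way as $X$. Identify $u$ with $i$, and the corresponding node $u'\in X'$ with $i'$. Call $c$ the \emph{hub} and $i,i'$ the \emph{ends}.
\end{itemize}
Let $P_0$ consist of the modules and, in each connector, the two placements $V(g)$ and $(V(g)\setminus X)\cup X'$. Let $V_0$ consist of the nodes that are neither hubs nor occurrences.

\begin{lemma}\label{lem:system}
For $y\in F$, all occurrences of a variable have the same value. The assignments obtained in this way are exactly the nonnegative solutions of the system.
\end{lemma}
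\begin{proof}
On $F$, a connector gives $y_c+y_i=1=y_c+y_{i'}$, and a module gives its equation.

Conversely, take a nonnegative solution. Give each occurrence the value of its variable, each hub one minus the value of its ends, and all other nodes $0$. This vector $y$ is nonnegative and satisfies the equalities defining $F$. We must check that $y(p)\geqslant1$ for every placement $p$.

\textbf{Case 1}: $p$ contains a hub $c$. Suppose it contains neither end of that connector. In $G-\{i,i'\}$, all edges leaving $X\setminus\{u\}$ end in $c$, and the same holds for $X'\setminus\{u'\}$. By ($*$), $p$ avoids both sets. Being connected, it lies in the part $V(g)\setminus X$ of the connector, which has fewer than $k$ nodes. This is impossible. So $p$ contains $c$ and an end, and $y(p)\geqslant1$.

\textbf{Case 2}: $p$ contains no hub. Delete all hubs. In each connector, all edges leaving $X\setminus\{u\}$ now end in $i$, and all edges leaving $X'\setminus\{u'\}$ end in $i'$. By ($*$), $p$ avoids these sets. The part $V(g)\setminus(X\cup\{c\})$ is now detached and has fewer than $k$ nodes, so $p$ avoids it too. Thus $p$ uses only nodes of modules. No link joins two different modules, so $p$ is a module and $y(p)=1$.
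\end{proof}

A graph has \emph{bandwidth} at most $d$ if its nodes can be numbered consecutively so that the ends of every link differ by at most $d$.

\begin{theorem}\label{thm:lower}
Let $g$ be any connected guest with $k\geqslant3$ nodes. For every $m\geqslant1$ there is a host $G$ with at most $17km$ nodes and bandwidth at most $32k$ such that every formula for $(G,g)$ has size at least $2^{m/6-1}$.
\end{theorem}
\begin{proof}
Apply the construction to the equations $\xi_j+\bar\xi_j=1$ for $0\leqslant j\leqslant m$, and
\[
\eta_j+\eta_j+\bar\xi_j=1,\qquad\eta_j+\bar\xi_{j-1}+s_j=1,\qquad\eta_j+\xi_{j-1}+s'_j=1\qquad(1\leqslant j\leqslant m).
\]
There are $4m+1$ modules. The $5m+2$ variables have $11m+2$ occurrences, so there are $6m$ connectors, each adding fewer than $2k$ nodes. Hence $G$ has at most $17km$ nodes.

Let group $j$ consist of the modules with index $j$ and the new nodes of the at most six connectors for variables with index $j$. A group has at most $16k$ nodes, and links stay within a group or join consecutive groups. This gives the bound on the bandwidth.

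Put $T(\xi)=2\min(\xi,1-\xi)$. The equations give $\xi_j=2\eta_j$. By Lemma \ref{lem:system}, the vectors $(\xi_0,\dots,\xi_m)$ that occur on $F$ are therefore exactly those with
\[
0\leqslant\xi_0\leqslant1,\qquad0\leqslant\xi_j\leqslant T(\xi_{j-1})\quad(1\leqslant j\leqslant m).
\]
Let $q(\xi)=\xi(1-\xi)$. The function $\xi+q(\xi)$ increases on $[0,1]$, and $T(\xi)+q(T(\xi))=4q(\xi)$. So $\xi_j+q(\xi_j)\leqslant4q(\xi_{j-1})$. Multiplying by $4^{-j}$ and summing gives
\[
\sum_{j=1}^m4^{-j}\xi_j\leqslant q(\xi_0)-4^{-m}q(\xi_m)\leqslant q(\xi_0).
\]
Both inequalities are equalities when $\xi_0=i/2^m$ with $i\in\{0,\dots,2^m\}$ and $\xi_j=T(\xi_{j-1})$ for all $j$, because then $\xi_m\in\{0,1\}$. Hence
\[
\psi(\lambda):=\min_F\Big(\lambda\xi_0-\sum_{j=1}^m4^{-j}\xi_j\Big)\geqslant\min_{\xi\in\mathbb R}\big(\lambda\xi-q(\xi)\big)=-\frac{(1-\lambda)^2}4,
\]
with equality at the $2^m+1$ points $\lambda=1-2i/2^m$. A chord of this strictly concave parabola passes below it, so no linear piece of $\psi$ contains two of these points. Lemma \ref{lem:face} completes the proof.
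\end{proof}

The bound on the bandwidth shows in what sense Theorem \ref{thm:main} cannot be extended. A \emph{first-order transduction} rewires a graph by coloring its nodes from a fixed finite palette, redefining adjacency by a fixed first-order formula, and passing to an induced subgraph; see \cite{OPS} for the formal definition. Transductions compose, and they preserve bounded shrub-depth \cite{shrub}. Every class of unbounded shrub-depth transduces the class of all paths \cite{OPS}.

\begin{corollary}\label{cor:exact}
Fix a connected guest $g$ with at least three nodes. A class $\mathcal C$ of hosts has bounded shrub-depth if and only if every class obtained from $\mathcal C$ by a first-order transduction has polynomial-size formulas for $g$.
\end{corollary}
\begin{proof}
If $\mathcal C$ has bounded shrub-depth, so do its transductions, and Theorem \ref{thm:main} applies.

Otherwise $\mathcal C$ transduces all paths. For fixed $d$, paths transduce all graphs of bandwidth at most $d$. To see this, color each position by its residue modulo $2d+1$ and by the set of offsets at which it has neighbors. Distance at most $d$ on a path is a first-order property, and for two positions at such a distance the residues determine the offset. Now take $d=32k$ and apply Theorem \ref{thm:lower}.
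\end{proof}

\section{$\VMCAP(G,K_2,b)$ for unrestricted $G$}\label{sec:k2}

The two-node guest is the case singled out in the closing conjecture of \cite{GPP}. Its value can be computed in polynomial time, and its modules are too small for the equations used above. Even so, its formulas can be forced to be long. The construction below follows the idea of Carstensen's parametric cuts \cite{Car}.

\begin{theorem}\label{thm:k2}
For every $m\geqslant1$ there is a bipartite host $G$ with $2m(m+1)$ nodes such that every formula for $(G,K_2)$ has size at least $2^{m/6-1}$.
\end{theorem}
\begin{proof}
Let $\varepsilon=2^{-m-4}$. For $u,v\in\{-1,1\}^m$ and $\lambda\in[-1,1]$, put
\[
\Psi_\lambda(u,v)=\sum_{j=1}^m\varepsilon^j\Big[u_j\Big(\lambda+\sum_{i<j}2^{-i}v_i\Big)+v_j\Big(-\lambda+\sum_{i<j}2^{-i}u_i\Big)\Big].
\]
We first show that $\max_{u,v}\Psi_\lambda$ has at least $2^m$ linear pieces. Fix $s\in\{-1,1\}^m$ and let $\lambda=\sum_i2^{-i}s_i$. The number $r_j=\sum_{i\geqslant j}2^{-i}s_i$ has sign $s_j$ and absolute value at least $2^{-m}$.

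Compare $(s,-s)$ with a pair $(u,v)$ that first differs from it at index $j$. The brackets before $j$ agree. The $j$-th bracket is $2|r_j|$ for $(s,-s)$, and $(u_j-v_j)r_j\leqslant0$ for $(u,v)$. So $(u,v)$ loses at least $2^{1-m}\varepsilon^j$ at index $j$. Every bracket has absolute value at most $4$, so the later terms recover at most $8\sum_{i>j}\varepsilon^i\leqslant16\varepsilon^{j+1}=2^{-m}\varepsilon^j$. Thus $(s,-s)$ is the unique maximizer. Near this $\lambda$ the maximum has slope $2\sum_j\varepsilon^js_j$, and these $2^m$ slopes are distinct.

Now write each of the $2m$ signs as $2\xi-1$ with $\xi\in\{0,1\}$. Then $\Psi_\lambda$ contains $m(m-1)$ products $\xi\xi'$, each with a positive coefficient independent of $\lambda$. Replace each product by a new binary variable $\zeta$ subject to $\zeta\leqslant\xi$ and $\zeta\leqslant\xi'$. This does not change the maximum, and the objective becomes affine in $m(m+1)$ variables.

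For each variable $\omega$, create two nodes $\omega,\bar\omega$ joined by a link. Let $P_0$ be the set of these links, and let $V_0=\emptyset$. For each constraint $\zeta\leqslant\xi$, add the link $\{\xi,\bar\zeta\}$. On $F$ we have $y_{\bar\zeta}=1-y_\zeta$, so this link expresses $y_\zeta\leqslant y_\xi$.

Every link joins a barred node to an unbarred one. The host is therefore bipartite, its incidence matrix is totally unimodular, and the vertices of $F$ are exactly the feasible binary assignments. Hence $-\max_{u,v}\Psi_\lambda$ is, up to an affine function of $\lambda$, of the form required in Lemma \ref{lem:face}.
\end{proof}

\section{Related work}

The closest work is \cite{GPP}, which introduced $\VMCAP$ and surveys its uses in scheduling and consolidation. Its vertex-merging lemma unites nodes with the same neighbors for the guest $K_2$. Lemma \ref{lem:merge} plays a similar role for whole subsystems and arbitrary guests. For the particular pairs treated there, the formulas of \cite{GPP} remain preferable to those of Theorem \ref{thm:main}.

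The bare existence of formulas is classical. For $g=K_2$, the Tutte--Berge formula for $b$-matchings \cite[Ch.~31]{Sch} is a minimum over exponentially many node sets. For other guests existence follows from \cite{BJ}. Neither result gives polynomial size, and we apply \cite{BJ} only to programs whose size does not depend on $n$.

On the algorithmic side, Knop \cite{Knop} studied partitions into copies of a fixed graph, with unit capacities, under the parameters neighborhood diversity and modular-width. With arbitrary capacities, the system \eqref{eq:j1}--\eqref{eq:j3} has both linking variables and linking constraints. Over parts of bounded size it is a 4-block ILP, a class for which fixed-parameter algorithms were found recently \cite{KLL,JOW}. A layered host nests this structure up to $h$ times. In general, ILPs with nested linking variables and constraints are NP-hard even at bounded depth and with bounded coefficients \cite{Eiben}. Lemma \ref{lem:merge} avoids this by using the special form of \eqref{eq:j2}.

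Several ideas in Section \ref{sec:layered} are borrowed. Lemma \ref{lem:fiber} is due to Maclagan \cite{Mac}, and \cite{CKLPP} gives a quantitative version. Aschenbrenner and Hemmecke \cite{AH} applied such finiteness arguments level by level to multistage stochastic programs. Combining bounded summaries along a tree is a standard method for graphs of small width \cite{BF}.

Deriving lower bounds from the number of pieces of a parametric optimum is Mulmuley's method \cite{Mul}. Hrube\v{s} and Yehudayoff \cite{HY} relate this number to the size of monotone formulas. Sparse linear programs with exponentially many pieces were known \cite{GHOT}, and the approximation of a parabola by iterates of $T$ appears in \cite{Yar}. Our modules and connectors are modeled on the NP-hardness gadgets of Kirkpatrick and Hell \cite{KH}. Lemma \ref{lem:system} adapts that scheme to fractional packings of an arbitrary guest.

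\section{Conclusion}

We have shown that available space has polynomial-size formulas for every fixed connected guest on hosts with boundedly many layers and labels, and we have given the formula explicitly for complete bipartite hosts. On unrestricted hosts, formulas of superpolynomial size are unavoidable for every connected guest with at least two nodes, whether they are derived by hand or automatically. These lower bounds concern written-out size. They do not rule out short programs that reuse intermediate values.

We leave two questions open. The first is whether the exponent in Theorem \ref{thm:main} can be made independent of $g$, $h$ and $\ell$, at the price of a constant factor. The second is the worst-case size for $K_2$, which lies between $2^{\Omega(\sqrt n)}$ and the $2^{O(n)}$ of the Tutte--Berge formula.

\section{Appendix}

\subsection{Number of linear pieces of a formula without floors}

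The proof uses the balancing idea of Brent \cite{Brent}.

\begin{lemma}\label{lem:pieces}
Let $E(\lambda)$ be built from affine functions of $\lambda$ by multiplications by constants and at most $s\geqslant1$ binary operations $+,-,\min,\max$, without reuse of subexpressions. Then $E$ has at most $(2s)^6$ linear pieces on $[-1,1]$.
\end{lemma}
\begin{proof}
Let $p(s)$ be the largest possible number of pieces, so that $p(0)=1$. Treat subtraction as addition with a factor $-1$. Suppose $E$ has exactly $s\geqslant1$ binary operations, and choose a minimal subexpression $H$ with more than $s/2$ of them. Then $H$ is a binary operation applied to expressions $H_1,H_2$, each with at most $s/2$ binary operations.

Let $C(\lambda,y)$ be $E$ with $H$ replaced by a new variable $y$. It has fewer than $s/2$ binary operations. Choose $K$ such that $|H|\leqslant K$ on $[-1,1]$. Replace each $\min$ and $\max$ on the path from $y$ to the root by its argument on that path. The result has the form $\alpha y+U(\lambda)$, where $\alpha$ is a constant and $U$ has fewer than $s/2$ binary operations. We claim that for $|y|\leqslant K$,
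\begin{equation}\label{eq:med}
C(\lambda,y)=\med\big(C(\lambda,-K),\ \alpha y+U(\lambda),\ C(\lambda,K)\big),
\end{equation}
where $\med$ is the median. This follows by induction along the path. Initially $y=\med(-K,y,K)$. Adding a term or multiplying by a constant commutes with the median. For a minimum we use the identity
\[
\min(\med(A,x,B),a)=\med(\min(A,a),x,\min(B,a)),
\]
and for a maximum the analogous one.

The five functions $H_1$, $H_2$, $U$, $C(\cdot,-K)$ and $C(\cdot,K)$ are simultaneously affine on each of at most $5p(\lfloor s/2\rfloor)$ intervals covering $[-1,1]$. On each interval $H$ has at most two pieces. On each of those, \eqref{eq:med} expresses $E$ as a median of three affine functions, which has at most four pieces. Hence $p(s)\leqslant40\,p(\lfloor s/2\rfloor)$, and so $p(s)\leqslant40^{\lfloor\log_2s\rfloor+1}\leqslant(2s)^6$.
\end{proof}

\end{document}
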